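# Polynomial Classification of High-Dimensional Object Manifolds and the Ground State of a Spin Glass

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random, randomly labeled $D$-dimensional affine subspaces of $\mathbb R^N$ can a polynomial of degree $k$ separate? Counting dimensions in feature space suggests $(N/D)^k$. We show that for even $k\ge4$ this count is too small by a power of $D$. When $\log N\ll D\le N^{c_k}$, for an explicit small $c_k>0$, there is a sharp threshold at
$$P_*=\frac{N^k}{k!!\,E_k^2\,D^{k/2+1}},$$
where $E_k$ is the ground state energy of the spherical $k$-spin glass. Throughout $\log N\ll D\ll N$, a Hebbian rule separates $(1-o(1))P_*$ subspaces, and no polynomial of degree $k$ separates more than $O(P_*\log N)$. In the first range we also find the sharp threshold for balls of diverging radius $R$ and every $k\ge3$, assuming for odd $k$ that $R\le D^a$ with $a<(k-1)/4$.

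## 1 Introduction

### 1.1 Object Manifolds under a Polynomial Kernel

An object seen under varying conditions evokes a continuum of neural responses, called its object manifold. A readout recognizes the object if it gives the same answer at every point of that manifold. Chung, Lee and Sompolinsky [1–3] computed how many such manifolds a linear readout can classify, extending Gardner's theory of points [4]. For unbounded manifolds their answer is a dimension count. A linear function that keeps its sign on an affine subspace is constant there, so each manifold uses up about $D$ of the $N$ weights.

The section on kernels in Chung's thesis [1] applies this count to the feature space of a quadratic kernel, and suggests that it extends to higher degrees. At degree $k$ there are about $N^k/k!$ features and each manifold spans about $D^k/k!$ of them, which gives $(N/D)^k$ manifolds. However, a polynomial can keep its sign on a subspace without being constant. This raises two questions:

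1. How many weights does a large, high-dimensional manifold actually cost a polynomial readout?
2. What does a readout that attains the capacity look like?

### 1.2 Earlier Theories of Nonlinear Classification

For points, Cover [5] showed that polynomial surfaces store two patterns per coefficient. For manifolds, Mignacco, Chou and Chung [6] derived the capacity of context-gated linear readouts. Xu et al. [7] gave widths at which a random nonlinear layer makes a union of subspaces separable. We know of no earlier determination of polynomial capacity for manifolds of growing dimension.

The closest rigorous thresholds concern fitting an ellipsoid to random points [8–11], where the degree is two and each sample imposes one scalar constraint. From Misiakiewicz and Wen [9] we take the idea of separating a low-complexity part of the solution and treating only the remainder as Gaussian. At higher degree the appropriate notion is the eigenregularity of De and Servedio [12]. Blekherman [13] estimated the volume of the cone of nonnegative forms. Our spin glass input comes from Auffinger, Ben Arous and Černý [14] and from Subag [15].

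### 1.3 Outline

On one manifold, a typical polynomial looks like its mean value plus a spin glass Hamiltonian. To classify the manifold, the readout can either raise the mean above the depth of the ground state or make the ground state shallower. We show that the second option is far more expensive. The capacity is therefore set by the cost of raising the means, and a Hebbian rule does that optimally.

Section 2 states the results, and Section 3 analyzes the Hebbian rule. Sections 4 and 5 prove the matching upper bound. Section 6 gives an upper bound for unbounded manifolds that holds up to $D=N$.

## 2 Model and Capacity

### 2.1 Model

Fix $k\ge3$. Let $U_1,\dots,U_P$ be independent $N\times(D+1)$ matrices of standard Gaussians. The first column of $U_\mu$ is the center of the $\mu$th manifold and the others are its axes:
$$M_\mu=\{U_\mu(1,s):\ s\in\mathbb R^D,\ |s|\le R\},\qquad 0<R\le\infty .$$
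The labels $y_\mu=\pm1$ are independent and uniform. A polynomial $f$ *separates* the manifolds if $y_\mu f>0$ on $M_\mu$ for every $\mu$. Both $D$ and $R$ may depend on $N$. We write $a\ll b$ for $a/b\to0$, and "with high probability" means with probability tending to one.

The spherical $k$-spin Hamiltonian $H$ is the centered Gaussian field on $\mathbb S=S^{D-1}$ with covariance $\langle s,s'\rangle^k$. It is known [14, 15] that $\max H/\sqrt D\to E_k$, in probability and in mean. Here $E_k$ is the unique zero above $2\sqrt{(k-1)/k}$ of the decreasing function
$$\Theta(u)=\tfrac12+\tfrac12\log(k-1)-\tfrac{u^2}2+\Omega\Big(u\sqrt{\tfrac k{k-1}}\Big),\qquad \Omega(v)=\int_{-2}^2\log|v-x|\,\frac{\sqrt{4-x^2}}{2\pi}\,dx .$$
For example, $E_3\approx1.657$ and $E_4\approx1.794$.

### 2.2 Capacity

With $Z$ a standard Gaussian, set
$$P_*=\frac{N^k}{k!}\,\frac{\mathbb E\,(R^{-2}+Z/\sqrt D)^k}{E_k^2\,D}.\tag{1}$$
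For even $k$ and $R=\infty$ this is the expression in the abstract. We use the following assumption on the size of the manifolds.

**(A)** $D\to\infty$ and $R\to\infty$. If $k$ is even, $R=\infty$ is allowed. If $k$ is odd, $R\le D^a$ for a fixed $a<(k-1)/4$.

**Theorem 1.** *Let $k\ge3$. Assume (A) and $\log N\ll D\le N^{c_k}$, where $c_k=1/(5(k+1)(k+2))$. Let $P=\lfloor\eta P_*\rfloor$ with $\eta>0$ fixed. With high probability:*

*(a) if $\eta<1$, a homogeneous polynomial of degree $k$ separates the manifolds;*

*(b) if $\eta>1$, no polynomial of degree at most $k$ separates them.*

**Theorem 2.** *Let $k\ge4$ be even and $R=\infty$.*

*(a) Theorem 1(a) holds throughout $\log N\ll D\ll N$.*

*(b) For all $k\le D\le N$ and all $P$, the probability that some polynomial of degree at most $k$ separates the manifolds is at most $2N^k e^{-cP/P_*}$, where $c>0$ depends only on $k$.*

### 2.3 Notation and Gaussian Tools

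Constants $c,C$ may depend on fixed parameters, but not on $N$, $D$ or $R$. Let $\sigma$ be the uniform probability measure on $\mathbb S$, and let $\sigma_2$ be the law of the overlap $q=\langle s,s'\rangle$ of two independent uniform points. Put
$$\theta=\frac1{1+R^2},\quad t(s)=(\sqrt\theta,\sqrt{1-\theta}\,s),\quad \xi(q)=(\theta+(1-\theta)q)^k,\quad \Phi=\int\xi\,d\sigma_2 .$$
For finite $R$, the boundary of $M_\mu$ consists of the points $\theta^{-1/2}U_\mu t(s)$.

The odd moments of $\sigma_2$ vanish, and the even ones satisfy $m_j\sim(j-1)!!\,D^{-j/2}$. Hence, under (A),
$$P_*\sim \frac{N^k\,\Phi}{k!\,E_k^2D}.$$
Let $\omega=\max(\theta,D^{-1/2})$. Then $\Phi\asymp\omega^k$ for even $k$, and $\Phi\asymp\theta\omega^{k-1}$ for odd $k$. So (A) provides a fixed $\gamma\in(0,1)$ with
$$\omega^kD^{1-k/2}\le C\Phi D^{-3\gamma},\qquad cD^{1-k}\le\Phi\le C\omega^k=o(1).\tag{2}$$

We use three standard tools. See [16] for background on Wiener chaos.

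*Hypercontractivity.* A polynomial $X$ of degree $j$ in Gaussian variables satisfies $\|X\|_{L^r}\le r^{j/2}\|X\|_{L^2}$ for $r\ge2$, and $\|X\|_{L^2}\le C_j\|X\|_{L^1}$.

*Bernstein's inequality.* If $p$ has degree at most $k$ on a unit sphere, its $j$th derivative along a great circle is at most $k^j\max|p|$. A net of $e^{CD}$ points therefore determines $\max|p|$ within a factor two. Consequently, for a random kernel $\kappa(s,s')$ of degree at most $k$ in each argument,
$$\big\|\sup_{s,s'}|\kappa|\big\|_{L^r}\le C\sup_{s,s'}\|\kappa(s,s')\|_{L^r}\qquad(r\ge D).\tag{3}$$

*Interpolation* [17]. Put $\tau(X,Y)=k^{-1}\langle\nabla X,\nabla Y\rangle$, with gradients taken in the underlying Gaussian variables. If $X$ lies in the $k$th chaos, then $\mathbb E XY=\mathbb E\,\tau(X,Y)$.

Let $X_s,Y_s$ be random polynomials on a sphere whose coefficients are polynomials in Gaussians, with each $X_s$ in the $k$th chaos. Let $G$ be an independent Gaussian field with the covariance of $X$, and set $Z_\lambda=Y+\sqrt\lambda X+\sqrt{1-\lambda}\,G$. Integration by parts gives
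$$\frac d{d\lambda}\mathbb EF(Z_\lambda)=\frac12\,\mathbb E\iint\Big[\tau(X_s,X_{s'})-\mathbb EX_sX_{s'}+\lambda^{-1/2}\tau(X_s,Y_{s'})\Big]\,dF''(Z_\lambda).\tag{4}$$
For the functionals $F$ used below, the Hessian $F''$ is a bounded signed measure on pairs $(s,s')$.

## 3 A Hebbian Readout

Let $\Lambda$ be a finite measure on the unit sphere $S^D\subset\mathbb R^{D+1}$, and let $\mathrm{He}_k$ be the monic Hermite polynomial. Define
$$K(z)=\int \mathrm{He}_k(\langle z,t\rangle)\,d\Lambda(t),\qquad \Phi_\Lambda=\iint\langle t,t'\rangle^k\,d\Lambda\,d\Lambda .$$
The readout has one term per manifold:
$$f(x)=|x|^k\sum_{\mu=1}^P y_\mu K(U_\mu^{\mathsf T}x/|x|).\tag{5}$$
It is a homogeneous polynomial of degree $k$, because $\mathrm{He}_k$ has the parity of $k$. We first bound the crosstalk on each manifold from all the others.

**Lemma 3.** *Fix $b\ge1$. Suppose that $\log N\ll D<N$, that $D^b\ll P\le N^k$, and that $\||\nabla K(z)|^2\|_{L^r}\le Cr^b\Phi_\Lambda$ for standard Gaussian $z$ and $2\le r\le D$. With high probability, for every $\mu$ and every unit vector $x$ in the range of $U_\mu$,*
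$$\Big|\sum_{\mu'\ne\mu}y_{\mu'}K(U_{\mu'}^{\mathsf T}x)\Big|\le(E_k+o(1))\sqrt{k!\,\Phi_\Lambda PD}.$$

*Proof.* Condition on the labels and on $U_\mu$, and choose an orthonormal basis of the range of $U_\mu$. The normalized sum becomes
$$X_v=\big(k!\,\Phi_\Lambda(P-1)\big)^{-1/2}\sum_{\mu'\neq\mu}y_{\mu'}K(W_{\mu'}v),\qquad v\in S^D,$$
with independent square Gaussian matrices $W_{\mu'}$. Each $X_v$ lies in the $k$th chaos, and $\mathbb EX_vX_{v'}=\langle v,v'\rangle^k$. Moreover, $\tau(X_v,X_{v'})$ is an average of $P-1$ i.i.d. variables whose $L^r$ norms are at most $Cr^b$.

Latała's inequality [18] states that centered i.i.d. variables satisfy
$$\Big\|\sum_{i\le n}T_i\Big\|_{L^p}\le C\sup_{2\le r\le p}\frac pr\Big(\frac np\Big)^{1/r}\|T_1\|_{L^r}\qquad(2\le p\le n).$$
Let $\Delta=\sup_{v,v'}|\tau(X_v,X_{v'})-\langle v,v'\rangle^k|$. By (3), and since $rD^{1/r}\le2D$ for $2\le r\le D$,
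$$\|\Delta\|_{L^D}\le C\sup_{2\le r\le D}(D/P)^{1-1/r}r^{b-1}\le C(D^b/P)^{1/2}\to0 .$$

Apply (4) with $Y=0$ and $F(p)=\beta^{-1}\log\sum_{v,\pm}e^{\pm\beta p(v)}$, where $v$ runs over an $\epsilon$-net. The Hessian has total variation at most $2\beta$. Writing $M=\max_v|X_v|$, we obtain
$$(1-k\epsilon)\,\mathbb EM\le(E_k+o(1))\sqrt D+C_\epsilon D/\beta+\beta\,\mathbb E\Delta .$$
Optimizing $\beta$ and then letting $\epsilon\to0$ gives $\mathbb EM\le(E_k+o(1))\sqrt D$.

Finally, $|\nabla M|^2\le k(1+\Delta)$. The Gaussian $L^r$ Poincaré inequality gives
$$\|M-\mathbb EM\|_{L^r}\le C\sqrt r\,\|\nabla M\|_{L^r}\le C\sqrt r\qquad(2\le r\le D).$$
Take $r=(k+1)\log N$. By Markov's inequality, $M\le\mathbb EM+o(\sqrt D)$ except with probability $N^{-k-1}$. A union bound over $\mu$ completes the proof. ∎

*Proof of Theorems 1(a) and 2(a).* Since $D\gg\log N$, with high probability the singular values of every $U_\mu$ are $\sqrt N+O(\sqrt D)$. A point of $M_\mu$ has direction $x=U_\mu v/|U_\mu v|$, where $v\in S^D$ has first coordinate $v_0\ge\sqrt\theta$. Thus
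$$z:=U_\mu^{\mathsf T}x=\sqrt N\,\big(v+O(\sqrt{D/N})\big).$$
We choose $\Lambda$ so that Lemma 3 applies, $\Phi_\Lambda\sim\Phi$, and $K(z)\ge(1-o(1))\Phi N^{k/2}$ for all such $z$. The crosstalk is then at most $(\sqrt\eta+o(1))\Phi N^{k/2}$, so (5) separates.

*Theorem 1(a).* Let $\Lambda$ be the image of $\sigma$ under $t(\cdot)$, plus a mass $\Phi^{2/3}$ at $(1,0,\dots,0)$. Since $\sqrt{\Phi_\Lambda}=\|\int t^{\otimes k}d\Lambda\|=\sqrt\Phi+O(\Phi^{2/3})$, we have $\Phi_\Lambda\sim\Phi$. Also $\mathbb E|\nabla K|^2=k\,k!\,\Phi_\Lambda$, so hypercontractivity gives the moment hypothesis with $b=k-1$. By (2), $P\ge c(N/D)^k\gg D^b$.

Up to an error $O(\sqrt{D/N})=o(\Phi)$, the quantity $N^{-k/2}K(z)$ equals
$$\Phi^{2/3}v_0^k+\sum_{j\text{ even}}\binom kj(v_0\sqrt\theta)^{k-j}\big((1-v_0^2)(1-\theta)\big)^{j/2}m_j .$$
All terms are nonnegative. Fix $\epsilon>0$. If $v_0^2\le\epsilon$, termwise comparison shows that the sum over $j$ is at least $(1-\epsilon)^{k/2}\Phi$. If $v_0^2>\epsilon$, the first term eventually exceeds $\Phi$.

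*Theorem 2(a).* Let $\Lambda$ be the uniform probability measure on $S^D$. Then $\Phi_\Lambda\sim\Phi$. Expanding $\mathrm{He}_k$ gives $K(z)=\Phi_\Lambda|z|^k(1+O(D/N))$ when $|z|^2\sim N$, which is the required signal.

For Gaussian $z$, the function $K/\sqrt{\Phi_\Lambda}$ is a polynomial of degree $k/2$ in $\zeta=(|z|^2-D-1)/\sqrt{2D}$. Its coefficients are bounded, because its second moment is $k!$ and the moments of $\zeta$ converge to Gaussian moments. Hence
$$|\nabla K|^2\le C\Phi_\Lambda(1+|\zeta|)^{k-2}\,|z|^2/D .$$
Since $\|\zeta\|_{L^r}\le C\sqrt r$ for $r=O(D)$, we may take $b=k/2-1$. Then $P/D^b\asymp(N/D)^k\to\infty$, as required. ∎

## 4 Fields of the Closest Point

Throughout this section we assume (A). For a continuous function $p$ on $\mathbb S$, let
$$\bar p=\int p\,d\sigma,\qquad \operatorname{depth}(p)=\bar p-\min p .$$
A field $p$ is nonnegative exactly when $\bar p\ge\operatorname{depth}(p)$. We need a lower bound on the depth whose failure probability is small enough to hold for all readouts at once.

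### 4.1 Gaussian Fields

The starting point is that near ground states can be weighted so that their overlaps resemble those of uniform points. The proof is in the Appendix.

**Lemma 4.** *Fix $u<E_k$. There is a finite measure $\nu$, depending on $H$ and supported on $\{H\ge u\sqrt D\}$, with $\mathbb E\nu(\mathbb S)\to1$ and the following property. The image $\pi$ of $\mathbb E[\nu\otimes\nu]$ under the overlap map satisfies*
$$\|\pi-\sigma_2\|_{TV}\le D^{1-k/2+o(1)},\qquad \pi\big(|q|>D^{-1/2}\log D\big)\le e^{-c\log^2D}.$$

**Lemma 5.** *Let $G$ be the centered Gaussian field on $\mathbb S$ with covariance $\xi(q)$, and fix $u<E_k$. For large $D$ and every deterministic continuous function $p_0$,*
$$\mathbb P\big(\operatorname{depth}(p_0+G)\le u\sqrt D\big)\le\exp(-cD^{1+2\gamma}/\Phi).$$

*Proof.* For a probability measure $m$, the variance of $\int(\bar G-G)\,dm$ is $\iint(\xi-\Phi)\,dm\,dm$. Let $\mathcal M$ be the set of probability measures for which this variance is at most $\Phi D^{-2\gamma}$, and define
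$$\psi(p)=\sup_{m\in\mathcal M}\int(\bar p-p)\,dm .$$
Since $\sigma\in\mathcal M$, we have $0\le\psi\le\operatorname{depth}$.

Write $G=-(1-\theta)^{k/2}H+G'$ with $G'$ independent of $H$. Take $\nu$ from Lemma 4 at a positive level $u'\in(u,E_k)$. Its total mass tends to one in $L^2$. On $|q|\le D^{-1/2}\log D$ we have $|\xi-\Phi|\le C(\omega\log D)^k$. Outside this interval, both $\pi$ and $\sigma_2$ have superpolynomially small mass. Thus (2) gives
$$\mathbb E\iint(\xi-\Phi)\,d\nu\,d\nu=\int(\xi-\Phi)\,d(\pi-\sigma_2)\le\Phi D^{-3\gamma+o(1)} .$$
By Markov's inequality, $m=\nu/\nu(\mathbb S)$ belongs to $\mathcal M$ with high probability. Both $\bar G$ and $\int G'dm$ are centered with variance at most one. Since $\psi\ge0$, it follows that $\mathbb E\psi(G)\ge(u'-o(1))\sqrt D$.

The map $p_0\mapsto\mathbb E\psi(p_0+G)$ is convex, rotation invariant and unchanged by adding constants. Averaging $p_0$ over rotations shows that it is at least $\mathbb E\psi(G)$. Finally, $\psi(p_0+G)$ is a supremum of Gaussians of variance at most $\Phi D^{-2\gamma}$, so Gaussian concentration gives the claim. ∎

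For even $k$ this also determines the lower tail of the ground state energy, for which a speed of at least $D^2$ was obtained in [19].

**Corollary 6.** *For even $k\ge4$ and fixed $u<E_k$,*
$$\log\mathbb P(\max H\le u\sqrt D)\sim-\frac{(E_k-u)^2}{2\,(k-1)!!}\,D^{k/2+1}.$$

*Proof.* Take $\theta=0$. Then $\max H=\bar H+\operatorname{depth}(-H)$. The two terms are independent, and $\bar H$ is centered Gaussian with variance $\Phi\sim(k-1)!!\,D^{-k/2}$. The second term is $(E_k+o(1))\sqrt D$ with high probability. By Lemma 5, its downward deviations have speed much larger than $D/\Phi$. The tail of $\bar H$ therefore gives the rate. ∎

### 4.2 Fields of a Fixed Polynomial

From here to the end of Section 5, assume the hypotheses of Theorem 1. Put $Q=D^{k+1}$, so that $Q^{k+2}N^{-1/4}\to0$.

Polynomials of degree at most $k$ on $\mathbb S$ form a rotation-invariant space of dimension at most $Q$. Its reproducing kernel is bounded by its dimension, so $\|p\|_\infty\le Q\|p\|_1$, with norms taken under $\sigma$.

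Let $\mathcal P$ be the space of polynomials of degree at most $k$ on $\mathbb R^N$, with the Gaussian $L^2$ norm $\|\cdot\|$. Let $\mathcal H\subset\mathcal P$ be the $k$th chaos. Both spaces have dimension asymptotic to $N^k/k!$, and we write $n=\dim\mathcal H$.

Identify $\mathcal H$ isometrically with the symmetric $k$-tensors. Let $\|w\|_\flat$ be the largest operator norm of $w$ viewed as an $N^j\times N^{k-j}$ matrix, over $1\le j<k$. The field of $f$ on the $\mu$th manifold is
$$A_\mu f(s)=y_\mu f(U_\mu t(s)).$$
For a fixed constant $C_0$, define
$$\mathcal F=\{h+w:\ w\in\mathcal H,\ \|w\|=1,\ \|w\|_\flat\le C_0QN^{-1/4},\ h\in\mathcal P,\ h\perp w,\ \|h\|\le C_0Q\}.$$

**Lemma 7.** *Let $r=D^{1+\gamma}/\Phi$ and fix $0<u<E_k$. Uniformly in $f\in\mathcal F$,*
$$\mathbb E\exp\big(-r\operatorname{depth}(A_\mu f)/\sqrt D\big)\le e^{-r(u-o(1))}.$$

*Proof.* By (2), $D\le r\le Q$ for large $D$. Condition on the label, and put $X=A_\mu w$ and $Y=A_\mu h$. Then $\mathbb EX_sX_{s'}=\xi(q)$ and $\mathbb EX_sY_{s'}=0$.

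The chaos kernel of $X_s$ is a constant multiple of $w\otimes t(s)^{\otimes k}$, which has the same matrix operator norms as $w$. Let $V$ be a polynomial of degree at most $k$ in $U_\mu$. By the product formula, the nonconstant chaos components of $\tau(X_s,V)$ are combinations of contractions of this kernel with the kernels of $V$, over $j$ indices with $1\le j<k$. Each contraction is a matrix product. Therefore
$$\|\tau(X_s,V)-\mathbb EX_sV\|_{L^2}\le C\|w\|_\flat\|V\|_{L^2}.$$
Let $\Delta=\sup_{s,s'}\big(|\tau(X_s,X_{s'})-\xi(q)|+|\tau(X_s,Y_{s'})|\big)$. Hypercontractivity and (3) give
$$\|\Delta\|_{L^r}\le Cr^{k-1}Q^2N^{-1/4}\le CQ^{k+1}N^{-1/4}.$$

We smooth the depth by $\phi(p)=D^{-1}\log\int e^{D(\bar p-p)}d\sigma$. Then $0\le\phi\le\operatorname{depth}$. For $p$ of degree at most $k$ we have $\|p-\bar p\|_\infty\le2Q\operatorname{depth}(p)$. Integrating over a cap of radius $Q^{-2}$ around a minimizer and using Bernstein's inequality gives
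$$\phi(p)\ge(1-2k/Q)\operatorname{depth}(p)-C\log D.\tag{6}$$

Set $F=\exp(-r\phi/\sqrt D)\le1$. Its Hessian has total variation at most $(4r^2/D+2r\sqrt D)F\le CrQF$. By Hölder's inequality, $\mathbb E[F\Delta]\le(\mathbb EF)^{1-1/r}\|\Delta\|_{L^r}$. Hence (4) yields
$$\Big|\frac d{d\lambda}\big(\mathbb EF(Z_\lambda)\big)^{1/r}\Big|\le C\lambda^{-1/2}Q^{k+2}N^{-1/4},$$
whose integral over $[0,1]$ is $o(1)$.

At $\lambda=0$, apply Lemma 5 conditionally on $Y$. Together with (6), it gives $\mathbb EF(Z_0)\le e^{-r(u-o(1))}+e^{-crD^\gamma}$. Thus $(\mathbb EF(Z_1))^{1/r}\le e^{-u}+o(1)$. Since $Z_1=A_\mu f$ and $\phi\le\operatorname{depth}$, the lemma follows. ∎

## 5 The Capacity Limit

We now show that every separating polynomial lies in $\mathcal F$ after rescaling, and that no element of $\mathcal F$ separates above capacity.

**Lemma 8.** *There is a deterministic family $\mathcal L$ of at most $e^{CN^{k-1/2}}$ subspaces of $\mathcal P$, each of dimension at most $CN^{k-1}$, with the following property. Every $f\in\mathcal P$ can be written as $h+w$, where $h\in L$ for some $L\in\mathcal L$, $w\in\mathcal H\cap L^\perp$, and $\|w\|_\flat\le2N^{-1/4}\|f\|$.*

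*Proof.* For each $1\le j<k$, take $1/4$-nets of the unit spheres of $(\mathbb R^N)^{\otimes j}$ and $(\mathbb R^N)^{\otimes(k-j)}$. Let $\mathcal D$ consist of the symmetrized tensor products of pairs of net points. Then $|\mathcal D|\le e^{CN^{k-1}}$ and $\|w\|_\flat\le2\max_{v\in\mathcal D}|\langle w,v\rangle|$.

Start with $L=\mathcal H^\perp$, and let $w$ be the component of $f$ orthogonal to $L$. While some $v\in\mathcal D$ has $|\langle w,v\rangle|>N^{-1/4}\|f\|$, add $v$ to $L$. Each step lowers $\|w\|^2$ by more than $N^{-1/2}\|f\|^2$, so there are at most $\sqrt N$ steps. Let $\mathcal L$ consist of all subspaces obtainable in this way. ∎

**Lemma 9.** *Let $P=\lfloor\eta P_*\rfloor$ and fix $0<u<E_k$. With high probability, all of the following hold.*

1. *$\sum_\mu\|A_\mu f\|_2^2\le PQ^2\|f\|^2$ for all $f\in\mathcal P$.*
2. *$\sum_\mu\overline{A_\mu w}\le(1+o(1))\sqrt{Pn\Phi}\,\|w\|$ for all $w\in\mathcal H$.*
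3. *$|\sum_\mu\overline{A_\mu h}|\le PQ^2N^{-1/4}\|h\|$ and $\sum_\mu\|A_\mu h\|_1\ge cP\|h\|$ for all $h\in\bigcup\mathcal L$, where $c>0$ depends only on $k$.*
4. *$\sum_\mu\operatorname{depth}(A_\mu f)\ge Pu\sqrt D$ for all $f\in\mathcal F$.*

*Proof.* By (2), $n\le CPD^k$.

*Part 1.* We have $\mathbb EA_\mu^*A_\mu=I$. The squared Hilbert–Schmidt norm of $A_\mu$ is a polynomial of degree $2k$ with mean $\dim\mathcal P$. Hypercontractivity then gives $\mathbb E\max_\mu\|A_\mu\|^2\le Cn(\log N)^k$.

Independent positive semidefinite $d\times d$ matrices satisfy [20]
$$\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+C\log d\ \mathbb E\max_i\|T_i\| .$$
So $\mathbb E\|\sum A_\mu^*A_\mu\|\le CPD^{2k+1}=o(PQ^2)$, and Markov's inequality applies. Note that part 1 implies $\sum_\mu\|A_\mu f\|_1\le PQ\|f\|$.

*Part 2.* Let $z_\mu\in\mathcal H$ represent the functional $w\mapsto\overline{A_\mu w}$. These vectors are independent and symmetric, with covariance $\Phi I$ and $\mathbb E\|z_\mu\|^4\le C(n\Phi)^2$. Hence $\|\sum z_\mu\|^2$ has mean $Pn\Phi$ and variance at most $CP(n\Phi)^2+2P^2n\Phi^2$. Chebyshev's inequality gives the claim.

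*Part 3.* The event in part 1 does not involve the labels. On that event, apply Hoeffding's inequality in the labels to a $1/2$-net of the unit sphere of each $L\in\mathcal L$. This bounds the first sum by $CQ\sqrt{PN^{k-1/2}}\,\|h\|\le PQ^2N^{-1/4}\|h\|$.

For a fixed unit $h$, the variables $\|A_\mu h\|_1$ are nonnegative, with mean at least some $c_0>0$ and second moment at most one. Their sum is at least $c_0P/2$ except with probability $e^{-cP}$. Nets of mesh $c_0/(4Q)$ on the unit spheres of all $L\in\mathcal L$ have $e^{o(P)}$ points in total. Part 1 extends the bound from these nets to every $h$.

*Part 4.* Choose $u<u'<u''<E_k$. By Lemma 7 at level $u''$ and Chernoff's bound, a fixed $f\in\mathcal F$ has $\sum_\mu\operatorname{depth}(A_\mu f)<Pu'\sqrt D$ with probability at most $e^{-cPr}\le e^{-c'nD^\gamma}$.

The set $\mathcal F$ contains a $Q^{-2}$-net of size $e^{Cn\log D}$, so a union bound covers this net. By part 1 and $\|p\|_\infty\le Q\|p\|_1$, moving to a nearest net point changes the sum by at most $2P$. ∎

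*Proof of Theorem 1(b).* We may assume $R<\infty$. Indeed, an unbounded manifold contains its ball of radius $D$, and for even $k$ the two values of $P_*$ are asymptotically equal.

Work on the event of Lemma 9, and suppose that a separating polynomial exists. Rescaling its argument gives a nonzero $f\in\mathcal P$ with $A_\mu f\ge0$ for every $\mu$. Write $f=h+w$ as in Lemma 8. Positivity gives $\|A_\mu f\|_1=\overline{A_\mu f}$, so
$$cP\|h\|\le\sum_\mu\overline{A_\mu f}+\sum_\mu\|A_\mu w\|_1\le PQ^2N^{-1/4}\|h\|+2PQ\|w\| .$$
Thus $\|h\|\le CQ\|w\|$. After normalizing $\|w\|=1$, we have $f\in\mathcal F$ for a constant $C_0$ depending only on $k$.

Positivity also gives $\operatorname{depth}(A_\mu f)\le\overline{A_\mu f}$. Summing over $\mu$,
$$Pu\sqrt D\le(1+o(1))\sqrt{Pn\Phi}+CPQ^3N^{-1/4}.$$
The last term is $o(P)$. Hence $P\le(1+o(1))\,n\Phi/(u^2D)$, which means $\eta\le E_k^2/u^2+o(1)$. This is false when $\eta>1$ and $u$ is close enough to $E_k$. ∎

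## 6 Unbounded Manifolds of Higher Dimension

For larger $D$ we replace Gaussian comparison by a deterministic inequality. In this section $k\ge4$ is even. A form of degree $k$ is identified with its symmetric tensor, and $\|\cdot\|$ denotes the Frobenius norm.

**Lemma 10.** *If two forms of degree $k$ on $\mathbb R^D$ satisfy $|p|\le h$ everywhere, then $\|p\|\le CD^{(k-2)/4}\|h\|$.*

*Proof.* First let $B$ be a $k$-tensor on a subspace of dimension $r$, and suppose that its $r\times r^{k-1}$ matrix along one index has operator norm at most one. Since $p$ is symmetric, we may take this index to be the first.

Let $x_2,\dots,x_k$ be independent standard Gaussians in the subspace, and put $x_1=B[\,\cdot\,,x_2,\dots,x_k]$. The covariance of $x_1$ is at most the identity. Let $X=\sum\varepsilon_ix_i$ with independent random signs. Polarization gives $\mathbb E[\varepsilon_1\cdots\varepsilon_k\,p(X)]=k!\,\langle p,B\rangle$. With $X'$ an independent copy of $X$,
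$$k!\,|\langle p,B\rangle|\le\mathbb Eh(X)\le\|h\|\,\big(\mathbb E\langle X,X'\rangle^k\big)^{1/2}\le Cr^{k/4}\|h\|.\tag{7}$$
The last step is hypercontractivity conditional on the signs, using $\mathbb E\langle X,X'\rangle^2\le k^4r$.

Now view $p$ as a $D\times D^{k-1}$ matrix. Let $\Pi_j$ project onto its first $r_j=\min(2^j,D)$ left singular vectors, for $0\le j\le\lceil\log_2D\rceil$, and put $\Pi_{-1}=0$. Telescoping gives
$$p=\sum_j\sum_{i=1}^k\Big(\Pi_j^{\otimes(i-1)}\otimes(\Pi_j-\Pi_{j-1})\otimes\Pi_{j-1}^{\otimes(k-i)}\Big)p .$$
The $(j,i)$ term lives on a subspace of dimension $r_j$. Its matrix along index $i$ has operator norm at most $\|p\|\sqrt{2/r_j}$, because the $l$th singular value of $p$ is at most $\|p\|/\sqrt l$. Pairing the decomposition with $p$ and applying (7),
$$\|p\|^2\le C\|p\|\|h\|\sum_jr_j^{k/4-1/2}\le CD^{(k-2)/4}\|p\|\|h\|.\qquad∎$$

*Proof of Theorem 2(b).* Let $V_\mu$ be the span of the axes of $M_\mu$. Let $\mathcal C_\mu$ be the closed convex cone of forms $T$ of degree $k$ on $\mathbb R^N$ with $y_\mu T\ge0$ on $V_\mu$.

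Suppose a separating polynomial has leading form $f_j$, of degree $j\le k$. Then $y_\mu f_j\ge0$ on every $V_\mu$. If $j$ is even, multiply $f_j$ by $|x|^{k-j}$. If $j$ is odd, $f_j$ vanishes on every $V_\mu$, and we multiply it by $x_1|x|^{k-j-1}$. In both cases we obtain a nonzero $f\in\bigcap_\mu\mathcal C_\mu$.

We next show that every fixed $T$ satisfies
$$\mathbb E\operatorname{dist}^2(T,\mathcal C_\mu)\ge c\,\|T\|^2/P_* .\tag{8}$$
Let $p=T|_{V_\mu}$. Write $p=p_1+h_1$ and $-p=p_2+h_2$, where $p_1,p_2$ are the nonnegative forms nearest to $p$ and $-p$. Then $0\le p_1\le-h_1-h_2$, so Lemma 10 gives
$$\|p\|^2\le CD^{k/2-1}(\|h_1\|^2+\|h_2\|^2).$$
Restriction to $V_\mu$ is an orthogonal projection of tensors. Therefore $\|h_1\|$ and $\|h_2\|$ are the distances from $T$ to $\mathcal C_\mu$ for the two possible labels.

It remains to bound $\mathbb E\|p\|^2$ from below. Let $U$ be the $N\times D$ matrix of axes. Its range is independent of $U^{\mathsf T}U$, so
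$$\mathbb E\|T\circ U\|^2\le\mathbb E\|U\|_{op}^{2k}\ \mathbb E\|p\|^2\le CN^k\,\mathbb E\|p\|^2 .$$
Each entry of $T\circ U$ with distinct indices has second moment $\|T\|^2$, and there are at least $cD^k$ such entries. Hence $\mathbb E\|p\|^2\ge c(D/N)^k\|T\|^2$, which proves (8).

Finally we use randomized successive projections, as in [21]. Starting from a unit tensor $T_0$, let $T_\mu$ be the projection of $T_{\mu-1}$ onto $\mathcal C_\mu$. Then $\|T_\mu\|^2=\|T_{\mu-1}\|^2-\operatorname{dist}^2(T_{\mu-1},\mathcal C_\mu)$. By (8) and independence, $\mathbb E\|T_P\|^2\le e^{-cP/P_*}$.

Projection onto a convex cone cannot decrease the inner product with a member of that cone. Thus $\langle T_0,f\rangle\le\|T_P\|\|f\|$. Let $T_0$ run over an orthonormal basis and its negatives, at most $2N^k$ tensors in all. A nonzero $f$ forces $\sum_{T_0}\|T_P\|^2\ge1$, and Markov's inequality gives the theorem. ∎

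## 7 Discussion

In the range of Theorem 1, an unbounded manifold costs a readout of even degree about $E_k^2D^{k/2+1}/(k-1)!!$ weights. This is a vanishing fraction of the $D^k/k!$ feature dimensions that it spans. A quartic readout, for example, stores about $0.039\,N^4/D^3$ manifolds, where the dimension count gives $N^4/D^4$. The readout (5) attains the capacity without iterative training and without searching for worst points.

Formula (1) also locates the radius at which a ball behaves as unbounded. For $1\ll R\ll D^{1/4}$ the capacity per weight is asymptotically $1/(E_k^2R^{2k}D)$. For even $k$ it saturates once $R\gg D^{1/4}$. Odd degrees behave differently at $R=\infty$, since a leading form of odd degree must vanish on every axis space.

Several cases remain open. We have not optimized the exponent $c_k$. We expect the threshold for unbounded manifolds to stay sharp for all $\log N\ll D\ll N$, but beyond $N^{c_k}$ our two bounds differ by a factor of order $\log N$. The results do not cover $k=2$ or bounded radii, where the separation of scales in Lemma 5 is not available.

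## Appendix: Proof of Lemma 4

We follow Subag's two-point computation [15]. We weight each critical point by the inverse of its Hessian determinant, which removes the determinants from the Kac–Rice formula. Since $H$ ranges over a finite-dimensional space, that formula holds for any nonnegative measurable weight, by the coarea formula.

Increasing $u$ if necessary, assume $v:=u\sqrt{k/(k-1)}>2$. Since $u<E_k$, we have $\Theta(u)>0$.

**The measure.** Let $I=[u\sqrt D,\,u\sqrt D+D^{-k}]$. Call a critical point $s$ *good* if $H(s)\in I$ and

- $\nabla^2H(s)\preceq-c_1\sqrt D$,
- $|\det\nabla^2H(s)|\ge(k(k-1)D)^{(D-1)/2}\,e^{D(\Omega(v)-\Theta(u)/2)}$,
- $\max|H|\le C_1\sqrt D$.

Here $c_1>0$ is small and $C_1$ is large. Define
$$\nu=\frac1{Z_0}\sum_{s\text{ good}}\frac{\delta_s}{|\det\nabla^2H(s)|},\qquad Z_0=|\mathbb S|\,(2\pi k)^{-(D-1)/2}\,\mathbb P(Z\in I).$$

**First moment.** Condition on $\nabla H(s)=0$ and $H(s)=x\in I$. The Hessian is then distributed as $\sqrt{k(k-1)}\,W-kx\,\mathrm{Id}$, where $W$ is a GOE matrix with off-diagonal variance one [14]. Since $v>2$, concentration of the top eigenvalue and of Lipschitz spectral statistics shows that the first two conditions fail with probability at most $e^{-cD}$.

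The conditioned field is $x\langle s,\cdot\rangle^k$ plus a centered Gaussian field whose covariance is dominated by that of $H$. So the third condition also fails with probability at most $e^{-cD}$. The Kac–Rice formula gives $\mathbb E\nu(\mathbb S)=1-O(e^{-cD})$.

**Overlaps near $\pm1$.** By Stirling's formula and the determinant condition, every atom of $\nu$ has mass at most $e^{-D\Theta(u)/2+o(D)}$. Hence $\pi(\{\pm1\})\le e^{-cD}$.

Third derivatives of $H$ along great circles are at most $k^3C_1\sqrt D$. With the Hessian condition, this excludes other critical points within a fixed distance of a good point. Critical points come in antipodal pairs, so the rest of $\pi$ is supported on $[-q_0,q_0]$ for a fixed $q_0<1$.

**Other overlaps.** The vector $(H(s),\nabla H(s)/\sqrt k)$ is standard Gaussian. Consider two points with overlap $q$. The $D-2$ gradient components orthogonal to both points form independent pairs with correlation $q^{k-1}$. The values, together with the derivatives pointing toward the other point, have cross-covariance
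$$B=\begin{pmatrix}q^k&\sqrt k\,q^{k-1}\sqrt{1-q^2}\\ \sqrt k\,q^{k-1}\sqrt{1-q^2}&(k-1)q^{k-2}(1-q^2)-q^k\end{pmatrix}.$$
Binary forms of degree at least three can interpolate values and derivatives in two distinct directions. The joint law is therefore nondegenerate, uniformly for $|q|\le q_0$.

At zero gradients and values in $I$, the joint density divided by the product of the two marginal densities is
$$\Gamma(q)=(1-q^{2k-2})^{-(D-2)/2}\det(\mathrm{Id}-B^2)^{-1/2}\exp\big(Du^2\chi(q)+O(D^{1/2-k})\big),$$
where
$$\chi(q)=1-\big((\mathrm{Id}+B)^{-1}\big)_{11}=\frac{q^k-q^{2k-2}}{1-q^{2k-2}+(k-1)q^{k-2}(1-q^2)} .$$
Apply the two-point Kac–Rice formula and drop the three listed conditions. This gives $\pi\le\Gamma\sigma_2$ on $[-q_0,q_0]$.

The density of $\sigma_2$ is at most $C\sqrt D(1-q^2)^{(D-3)/2}$. So on this interval the density of $\pi$ is at most $C\sqrt D\,e^{D\Psi(q)}$, where
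$$\Psi(q)=\frac12\log\frac{1-q^2}{1-q^{2k-2}}+u^2\chi(q).$$
In the notation of [15], this is $\Psi_k(q,u,u)-\Psi_k(0,u,u)$. Lemma 7 of that paper states that its maximum is attained only at $q=0$ whenever $u^2<2\frac{k-1}{k-2}\log(k-1)$, and that this bound exceeds $E_k^2$.

Since $\Psi(q)=-q^2/2+O(|q|^3)$, compactness gives $\Psi(q)\le-cq^2$ on $[-q_0,q_0]$. This proves the tail bound of the lemma.

For $|q|\le D^{-1/2}\log D$,
$$\log\Gamma(q)=O\big(D|q|^k+|q|^{2k-4}+D^{1/2-k}\big)\le D^{1-k/2+o(1)} .$$
Hence the positive part of $\pi-\sigma_2$ has mass at most $D^{1-k/2+o(1)}$. The total mass of $\pi$ is at least $(\mathbb E\nu(\mathbb S))^2=1-O(e^{-cD})$, so the negative part obeys the same bound. ∎
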